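# Conservative Sparsification Drifts Without Bound on Linear SLAM Patrols

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conservative Sparsification (CS) replaces an information matrix by the closest consistent matrix with a given sparsity pattern. This paper determines the effect of repeating that step in linear Simultaneous Localisation and Mapping (SLAM) on a *patrol*. The robot revisits $N\ge2$ fixed landmarks at bounded intervals, observes one at a time for $k\ge2$ steps, and then keeps only its link to that landmark. For every patrol and all positive definite noise covariances, both the reported variance and the true mean squared error of every landmark grow linearly in time. The Data Discarding Sparse Extended Information Filter (DDSEIF), with the same pattern, stays within a constant factor of the Kalman filter. For even $k$, no consistent rule for imposing this pattern exceeds the trace of DDSEIF's map information by more than an additive constant.**

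## I. Introduction

A Gaussian estimate can be stored through its information matrix, the inverse of its covariance. The non-zero entries of this matrix are the links of a graphical model, and a filter is cheap when the links are few. In SLAM, marginalising old robot poses keeps creating links, so a sparse filter must keep removing them.

Vial, Durrant-Whyte and Bailey [1] introduced CS for this purpose. Among the consistent matrices with the required pattern, it selects the one of least Kullback-Leibler Divergence (KLD). By that measure, no consistent method does better in a single step. In a 200-step linear simulation, they also found the CS filter to be tighter than DDSEIF [2] throughout the run.

This paper shows that the single-step guarantee does not extend to the filter. On every patrol the comparison with DDSEIF eventually reverses, by an unbounded margin. The CS filter remains consistent, but its estimate of a stationary map wanders away, with the same order of growth as dead reckoning. We also bound what any replacement for CS can achieve, and show that DDSEIF attains the bound when $k$ is even.

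As in [1], the models are linear and data association is known. Routes with several landmarks in view at once, and patterns that keep several robot links, are not treated.

Section II reviews earlier work. Section III defines the problem and reduces CS to an explicit recursion. Section IV presents the results and an example. The proofs are in the Appendix.

## II. Background and Related Work

### A. Convergence of SLAM

Dissanayake et al. [3] proved that, for the linear Kalman Filter (KF), the map covariance never increases and the relative map becomes exact under repeated observation. Relative measurements carry no information about a translation of the whole state, so the information in that direction cannot increase; see, for example, [4]. Our proof measures how quickly CS spends it.

### B. Consistent Sparsification

An unbiased estimate is consistent if its reported covariance dominates its true error covariance. The Sparse Extended Information Filter [5] lacks this property [6]. The filter of Walter et al. [2], which we call DDSEIF following [1], obtains it by ignoring selected motion measurements and relocalising the robot. Conservative approximation has since been used for node removal in graph SLAM [7] and for recursive decentralised fusion [8]. We know of no earlier analysis of the long-run error of the CS filter.

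### C. Covariance Inflation

Guivant and Nebot [9] decorrelate states by adding a positive semi-definite matrix to the covariance. The closest work to ours is that of Julier [10], who showed that such inflation can make the reported covariance unbounded when a structure is repeatedly broken and restored. The idea that consistent approximations can accumulate in this way is his.

That idea does not decide the present case. CS and DDSEIF both inflate the covariance and both repeatedly restore the same pattern, yet only one diverges. The inflation used by CS is optimised and depends on the current covariance, so it might have faded as the map improved. A growing covariance bound also need not imply a growing true error.

## III. Repeated Conservative Sparsification

### A. Problem Statement

A robot starts at a known position in $\mathbb R^d$, among $N\ge2$ stationary landmarks about which it has no prior information. In each step it moves, with odometry noise covariance $\mathbf Q\succ0$. It then measures the relative position of one landmark, with noise covariance $\mathbf R\succ0$. All noises are independent, zero-mean and Gaussian.

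A *visit* consists of $k$ consecutive steps observing the same landmark, where $k\ge2$ is fixed. Let $\ell_t$ be the landmark of visit $t$, with $\ell_t$ distinct from $\ell_{t-1}$. We use the same symbol for its position. A route, fixed in advance, is a *patrol* if there is an $L$ such that any $L$ consecutive visits include every landmark. Driving around a loop is one example.

### B. Problem Formulation

The state consists of the current pose $r$ and the vector $\lambda$ of landmarks seen so far. Fusing visit $t$ into the stored information matrix $\mathbf X_{t-1}$, and marginalising old poses, gives $\mathbf Y_t$.

A matrix $\mathbf X_t$ is *admissible* if $0\prec\mathbf X_t\preceq\mathbf Y_t$ and it links the robot to no landmark except $\ell_t$. CS leaves the mean unchanged and chooses the admissible matrix that creates no new links and minimises

$$\mathrm{KLD}(\mathbf Y_t,\mathbf X)=\tfrac12\left(\operatorname{tr}(\mathbf Y_t^{-1}\mathbf X-\mathbf I)-\ln\det(\mathbf Y_t^{-1}\mathbf X)\right).\tag{1}$$

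Links are understood structurally, so an accidental cancellation does not remove one.

DDSEIF instead ignores the motion following observation $\lfloor k/2\rfloor$ of each visit. This is also an admissible rule, and it produces the same pattern.

We write $\boldsymbol\Sigma_t=\mathbf X_t^{-1}$ for the reported covariance and $\bar{\boldsymbol\Sigma}_t$ for the true error covariance. The *map information* $\mathbf M_t$ is $\mathbf X_t$ with the robot marginalised.

### C. Problem Reduction

Choose spatial coordinates in which $\mathbf R=\mathbf I$ and $\mathbf Q$ is diagonal. If $\mathbf Y_t$ does not couple the axes, reflecting one axis preserves the CS problem. Its minimiser is unique by strict convexity, so it does not couple the axes either. We may therefore treat each axis separately. From now on $d=1$, $\mathbf R=1$ and $\mathbf Q=q>0$.

We identify symmetric matrices with quadratic forms. Relative to the landmark in view, the poses of a visit have information

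$$\Lambda(p)=\sum_{i=1}^k p_i^2+\frac1q\sum_{i=1}^{k-1}(p_{i+1}-p_i)^2 .$$

Put $g=(\Lambda^{-1})_{11}=(\Lambda^{-1})_{kk}$ and $\omega=(\Lambda^{-1})_{1k}$. Since $\Lambda$ is positive definite and tridiagonal with negative off-diagonal entries, $0<\omega\le g$.

Every admissible matrix has the form

$$\mathbf X_t(r,\lambda)=\mathbf M_t(\lambda)+(r-\beta_t\ell_t)^2/s_t .\tag{2}$$

The known start corresponds to $\mathbf M_0=0$ and $\beta_0=s_0=0$. We omit the subscript $t$ where it is clear. Define

$$\xi=\beta_{t-1}\ell_{t-1}-\ell_t,\quad n=s_{t-1}+q+g,\quad \theta=\omega/n,\quad v=g-\omega^2/n .$$

Eliminating the old pose adds $(p_1-\xi)^2/(s_{t-1}+q)$ to $\Lambda(p)$. This is a scalar Kalman update of $p$, so

$$\mathbf Y_t=\mathbf M^+ +(r-\ell_t-\theta\xi)^2/v,\qquad \mathbf M^+=\mathbf M_{t-1}+\xi^2/n .\tag{3}$$

Using the covariance $\mathbf Y_t^{-1}$, define

$$V=\operatorname{Var}\ell_t,\quad C=\operatorname{Cov}(\xi,\ell_t),\quad \gamma=C/V,\quad \zeta=\xi-\gamma\ell_t,$$

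$$\sigma^2=\operatorname{Var}\zeta,\qquad \rho=\frac{\theta\sigma}{\sqrt{\theta^2\sigma^2+v}},\qquad z=(1+\rho)\sigma^2 .$$

Lemma 1 in the Appendix shows that CS is exactly the update

$$\beta_t=1+\theta\gamma,\qquad s_t=(1+\rho)(\theta^2\sigma^2+v),\qquad \mathbf M_t=\mathbf M^+-\rho\,\zeta^2/z .\tag{4}$$

If $\beta_{t-1}=0$, there is no link to delete. Then $\sigma=\rho=0$ and the last term is omitted.

The recursion shows where the trouble lies. Conditional on $\ell_t$, CS inflates the variances of the robot and of the previous landmark by the same factor $1+\rho$. The robot's loss is soon forgotten, while the map's loss persists. When the information $J=1/\sigma^2$ is large, CS removes an amount of order $\sqrt J$, and a visit supplies only a bounded amount.

## IV. Long-Run Behaviour

### A. Results

Theorems 1–3 in the Appendix give the following comparison on each axis, for every patrol.

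| After $t$ visits | DDSEIF | CS |
|---|---|---|
| Reported variance of $\ell_{t-1}$ given $\ell_t$ | $O(1/t)$ | tends to $\omega^2/g$ in time average |
| Reported variance of each landmark | $O(1)$ | $\Theta(t)$ |
| True mean squared error of each landmark | $O(1)$ | $\Theta(t)$ |
| KLD (1) from the KF | at most $\frac{N+1}2\ln(1+2/q)$ | $\frac N2\ln t+O(\ln\ln t)$ |

The eventual growth rates of the variance and error lie between positive constants that depend only on $q$ and $k$. By Lemma 1, the scalar filter is unchanged if (1) is replaced by the reverse KLD or the entropy increase. Allowing fill-in among the landmarks does not change it either.

Theorem 1 also limits any repair. Every admissible rule, even one that knows the future route, satisfies

$$\operatorname{tr}\mathbf M_t\le\frac{2t}{q+2g+2\omega}+O(1).$$

For even $k$, DDSEIF attains this rate.

### B. Example

Let the robot alternate between two landmarks with $k=2$. Then $\omega=1/(q+2)$ and $g=(q+1)/(q+2)$. DDSEIF reports variance $(q+2)/(t-1)$ for the separation of the landmarks, while the CS floor is $1/((q+1)(q+2))$.

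For $q=1$ the floor is $1/6$, and it can be checked by hand in the limit $\gamma\to0$. Starting from $s=2/3$, a visit raises the information $6$ to $6+3/7$. Then $\rho=1/14$, and division by $1+\rho$ returns it to $6$.

The noise matrices of [1] give $q\approx6.85$ and $q\approx57.4$ on the two axes. On the present route, DDSEIF needs more than 600 visits to pass the CS floor on either axis. The effect can therefore be slow, and our results do not conflict with the 200-step simulation in [1].

## V. Conclusion

On linear SLAM patrols, choosing the best consistent approximation at every step causes the map error to grow without bound. The sparsity pattern is not responsible. Data discarding imposes the same pattern at a bounded cost, and for even visit lengths it has the best possible growth rate of $\operatorname{tr}\mathbf M_t$. The corresponding questions for patterns with several robot links remain open.

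## Appendix

The letters $c$ and $K$ denote positive constants that depend only on $q$ and $k$, and may change between occurrences. Constants in $O(\cdot)$, and the meaning of "large $t$", may also depend on the patrol. We write $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for moments under $\boldsymbol\Sigma_t$, $\mathbf e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector.

**Lemma 1:** The matrix given by (2) and (4) creates no new links. Among all admissible $\mathbf X$, it uniquely minimises every loss that is a function of the eigenvalues of $\mathbf Y_t^{-1}\mathbf X$, strictly decreasing in each on $(0,1]$. In particular, it is the CS solution. Moreover,

$$\mathbf X_t\succeq\frac{1-\rho}{1+\rho}\,\mathbf Y_t,\qquad \boldsymbol\kappa_t:=\boldsymbol\Sigma_t\mathbf e_{\ell_t}=\mathbf Y_t^{-1}\mathbf e_{\ell_t}.\tag{5}$$

*Proof Outline:* The proposed matrix lowers only one eigenvalue. Every admissible matrix must lower one at least as far.

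*Proof:* If $\sigma=0$, then $\mathbf X_t=\mathbf Y_t$. Otherwise put $A=(r-\beta_t\ell_t)/\sqrt s$ and $Z=\zeta/\sqrt z$. The definitions give $v=s(1-\rho)$ and $\theta=\rho\sqrt{s/z}$. Hence

$$\mathbf Y_t=\mathbf M^++\frac{(A-\rho Z)^2}{1-\rho},\qquad \mathbf X_t=\mathbf M^+-\rho Z^2+A^2,$$

$$\mathbf Y_t-\mathbf X_t=\frac{\rho}{1-\rho}(A-Z)^2 .$$

Under $\mathbf Y_t^{-1}$, the variables $A$ and $Z$ have variance $1/(1+\rho)$ and correlation $\rho$. Both are uncorrelated with $\ell_t$. Thus $\mathbf Y_t^{-1}\mathbf X_t$ has one eigenvalue $(1-\rho)/(1+\rho)$, all its other eigenvalues equal $1$, and (5) holds.

Only entries among $r,\ell_{t-1},\ell_t$ change. Since $k\ge2$, marginalisation has already linked these two landmarks.

Now take $\lambda$ proportional to $(\mathbf M^+)^{-1}\zeta$, scaled so that $Z=1$. Its $\ell_t$ coordinate is zero, and $\mathbf M^+(\lambda)=1+\rho$. For $y_\pm=(\pm\sqrt s,\lambda)$,

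$$\mathbf Y_t(y_+)=2,\qquad \mathbf Y_t(y_-)=2(1+\rho)/(1-\rho).$$

Any admissible $\mathbf X$ satisfies $\mathbf X(y_-)=\mathbf X(y_+)\le2$. So $\mathbf Y_t^{-1}\mathbf X$ has an eigenvalue at most $(1-\rho)/(1+\rho)$, and none above $1$. This proves optimality. Any other minimiser has the same spectrum, so it also minimises (1), and equals $\mathbf X_t$ by strict convexity. ■

**Theorem 1:** On every route, DDSEIF satisfies

$$\boldsymbol\Sigma_t^{KF}\preceq\boldsymbol\Sigma_t^{DD}\preceq(1+2/q)\,\boldsymbol\Sigma_t^{KF}.\tag{6}$$

Let $h=1/(q+2g+2\omega)$. Every sequence of admissible matrices satisfies $\operatorname{tr}\mathbf M_t\le2ht+K$. For even $k$, DDSEIF satisfies $\operatorname{tr}\mathbf M_t\ge2h(t-1)$.

*Proof Outline:* We evaluate the information on a random test vector. The sparsity pattern allows the previous landmark to be exchanged for the next one without changing the expected value.

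*Proof:* A discarded term obeys $(p_{i+1}-p_i)^2/q\le(2/q)(p_i^2+p_{i+1}^2)$. The two observations on the right are retained, and they differ from visit to visit. Summing and marginalising proves (6).

For the upper bound, let $\lambda$ have independent standard normal entries. Put $\alpha=h(g+\omega)$ and

$$E_t=\mathbb E\,\mathbf X_t\big(\ell_t+\alpha(\ell_{t+1}-\ell_t),\lambda\big).$$

By (2), $E_t\ge\operatorname{tr}\mathbf M_t$. Also by (2), for $t\ge2$ the value $E_t$ is unchanged when $\ell_{t+1}$ is replaced by $\ell_{t-1}$. With $D=\ell_{t-1}-\ell_t$, admissibility therefore gives

$$E_t\le\mathbb E\,\mathbf Y_t(\ell_t+\alpha D,\lambda).$$

Marginalisation minimises a form over the eliminated poses, so any choice of those poses gives an upper bound. Take the old pose to be $\ell_{t-1}-\alpha D$, as in $E_{t-1}$. Take the relative poses of the visit to be $p=hD\,\Lambda^{-1}(\mathbf e_1+\mathbf e_k)$, so that $p_1=p_k=\alpha D$. Since $1-2\alpha=hq$, the visit contributes

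$$(1-2\alpha)^2D^2/q+\Lambda(p)=h^2(q+2g+2\omega)D^2=hD^2 .$$

Hence $E_t\le E_{t-1}+2h$, and $E_1\le K$.

For even $k$, the vector $\Lambda^{-1}(\mathbf e_1+\mathbf e_k)$ has equal middle entries by symmetry. It therefore solves the same linear system with the middle motion removed. So each half of a visit locates its outer pose, relative to the landmark, with variance $g+\omega$. Each change of landmark then adds exactly $h(\ell_{t-1}-\ell_t)^2$ to the DDSEIF map information. ■

For every $k\ge2$, the same separation into independent measurements gives

$$\mathbf M_t^{DD}=c_1\ell_1^2+c_2\sum_{\tau=2}^t(\ell_{\tau-1}-\ell_\tau)^2\tag{7}$$

with constants $c_1,c_2>0$. On a patrol, the sum has $N-1$ eigenvalues of order $t$. Together with (6), this proves the DDSEIF column of the table.

**Theorem 2:** On every patrol, the CS filter satisfies

$$\lim_{T\to\infty}\frac1T\sum_{t=2}^T\left|\operatorname{Var}_t(\ell_{t-1}\mid\ell_t)-\frac{\omega^2}{g}\right|=0 .$$

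*Proof Outline:* The finite supply of translation information forces $\gamma_t\to0$. A potential function then forces the gain and loss of map information to balance.

*Proof:* Since $\mathbf M^+\succeq\xi^2/n$, we have $\sigma^2\le\operatorname{Var}\xi\le n$, and so $\theta^2\sigma^2+v\le g$. Consequently

$$\frac{gq}{q+g}\le v\le s\le2g,\quad q+g\le n\le q+3g,\quad z\le2n,\quad 1-\rho=\frac vs\ge c.\tag{8}$$

*Translation information.* Let $a_t=\mathbf X_t(\mathbf 1)$. Set all landmarks and all poses of visit $t+1$ equal to $1$, and minimise over the old pose. This gives

$$a_{t+1}\le\mathbf Y_{t+1}(\mathbf 1)\le\mathbf M_t(\mathbf 1)+\frac{(1-\beta_t)^2}{s_t+q}.$$

Comparison with (2) yields

$$a_t-a_{t+1}\ge\frac{q\,\theta_t^2\gamma_t^2}{s_t(s_t+q)}\ge c\gamma_t^2 .\tag{9}$$

Hence $\sum\gamma_t^2<\infty$ and $\beta_t\to1$. From now on, times and sums start at a fixed large index. Beyond it, all landmarks have been seen, $|\gamma_t|\le1/2$ and $\sigma_t>0$.

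*The potential.* Put $x=\sqrt{zs}/\omega$, $\delta=(1-1/x)/n$ and $z_*=\omega^2/g$. By (8), $x\le K$. From $\theta=\rho\sqrt{s/z}$ and $s=v+\rho s$,

$$\frac\rho z=\frac1{nx},\qquad s=g+\frac{\omega^2}{n}(x-1).\tag{10}$$

It follows that $gx^2-s=(x-1)(gx+v)$. Therefore

$$z-z_*=\frac{\omega^2(gx+v)}{sg}(x-1),\qquad (z-z_*)\,\delta\ge c\,\frac{(x-1)^2}{x}.\tag{11}$$

Let $\eta_t=|\gamma_{t-1}|+|\gamma_t|$. By (3), (4) and (10),

$$\operatorname{tr}\mathbf M_t-\operatorname{tr}\mathbf M_{t-1}=\frac{1+\beta_{t-1}^2}{n}-\frac{\beta_{t-1}^2+(1+\gamma_t)^2}{nx}\le2\delta+\frac{K\eta_t}{x}.$$

The determinant lemma, $\operatorname{Var}\xi\ge\sigma^2$ and $-\ln y\ge1-y$ give

$$\ln\frac{\det\mathbf M_t}{\det\mathbf M_{t-1}}\ge-\ln\big[(1-\sigma^2/n)(1+\rho)\big]\ge\frac zn-\rho=z\delta .$$

So the potential $\Phi_t=\frac{z_*}2\operatorname{tr}\mathbf M_t-\ln\det\mathbf M_t$ satisfies

$$\Phi_t-\Phi_{t-1}\le\frac{-c(x-1)^2+K\eta_t}{x}.$$

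For large $t$, half of the negative term absorbs the error term whenever $x\le1/2$. Otherwise $1/x\le2$. In both cases,

$$\Phi_t-\Phi_{t-1}\le-c(x-1)^2+K\eta_t .$$

Also $\Phi_t\ge\frac{z_*}4\operatorname{tr}\mathbf M_t-KN$, by considering each eigenvalue. Summing gives

$$\operatorname{tr}\mathbf M_T+\sum_{t\le T}(x_t-1)^2=O\Big(1+\sum_{t\le T}|\gamma_t|\Big)=O(\sqrt T).\tag{12}$$

By (11), the time average of $|z_t-z_*|$ tends to zero. Finally, (4) and (5) give $z_t=\beta_{t-1}^2\operatorname{Var}_t(\ell_{t-1}\mid\ell_t)$, and $\beta_t\to1$. ■

**Theorem 3:** There are $c,K>0$, depending only on $q$ and $k$, such that on every patrol the CS filter satisfies

$$ct\le(\bar{\boldsymbol\Sigma}_t)_{jj}\le(\boldsymbol\Sigma_t)_{jj}\le Kt$$

for every state $j$ and all large $t$. Moreover, $\mathrm{KLD}(\mathbf Y_t^{KF},\mathbf X_t)=\frac N2\ln t+O(\ln\ln t)$.

*Proof Outline:* Theorem 2 keeps $|C_t|$ away from zero on average. By (9), this drains the translation information to order $1/t$. We then exhibit a noise sequence of energy $O(t)$ that displaces the estimate by order $t$.

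*Proof:*

*Step 1: upper bounds.* By (5) and (8), each sparsification retains a fixed fraction $c$ of the information. Hence $\mathbf X_t$ dominates $c^L$ times the information of the last $L$ visits alone. Those visits connect any two states $y_i,y_j$ by at most $kL$ motions and two observations. So there is $B=O(1)$ with

$$\operatorname{Var}_t(y_i-y_j)\le B.\tag{13}$$

A visit adds at most $kq$ to the robot's variance, and CS adds at most $g$. Thus

$$W_t:=\beta_t^2V_t\le\operatorname{Var}_t r\le(kq+g)t .$$

With (13), this gives $(\boldsymbol\Sigma_t)_{jj}\le Kt$ for large $t$.

*Step 2: the size of $C_t$.* Let $\mathbf S=\mathbf M_{t-1}^{-1}$, $\mathbf S^+=(\mathbf M^+)^{-1}$ and $b=\xi^T\mathbf S^+\xi=\sigma^2+\gamma^2V<n$. Then

$$\mathbf S-\mathbf S^+=\frac{\mathbf S\xi\xi^T\mathbf S^+}{n}=\frac{\mathbf S^+\xi\xi^T\mathbf S^+}{n-b}.\tag{14}$$

Evaluating this on $\beta_{t-1}\ell_{t-1}=\ell_t+\xi$ gives

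$$W_{t-1}\ge(1+\gamma)^2V+\sigma^2+(C+b)^2/n .\tag{15}$$

Since $W_t=(1+\theta\gamma)^2V$ and $0<\theta<1$,

$$W_{t-1}-W_t\ge2(1-\theta)C+\sigma^2+(C+b)^2/n .$$

The partial sums of the left side are bounded above. The right side is at least $cC^2-K$, and is also at least $z/2-2|C|$. The time average of $z_t$ tends to $z_*$, so for large $T$,

$$\sum_{t\le T}C_t^2=O(T),\qquad\sum_{t\le T}|C_t|\ge cT.\tag{16}$$

*Step 3: the other cross-covariances.* Put $\Gamma_t=\|\boldsymbol\kappa_t-V_t\mathbf 1\|$. We claim that

$$\sum_{t\le T}\Gamma_t^2=O(T).\tag{17}$$

For a difference $f$ of two landmarks, let $D_t(f)=\operatorname{Cov}_t(f,\ell_t)$. By (5) and (14),

$$D_t(f)-D_{t-1}(f)=\operatorname{Cov}_{t-1}(f,\ell_t-\ell_{t-1})-\operatorname{Cov}_{t-1}(f,\xi_t)\,C_t/n_t .$$

By (2), $\operatorname{Var}_{t-1}\xi_t\le\operatorname{Var}_{t-1}(r-\ell_t)\le B$. The displayed difference is therefore $O(1+|C_t|)$.

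For $f_\tau=\ell_{\tau-1}-\ell_\tau$, the definition of $\xi_\tau$ gives

$$\beta_{\tau-1}D_\tau(f_\tau)=C_\tau-\theta_{\tau-1}C_{\tau-1}V_\tau/V_{\tau-1}.$$

Here $\beta_{\tau-1}\ge1/2$, and $V_\tau\le9V_{\tau-1}$ by (15).

The difference between any landmark and $\ell_t$ is a sum of forms $f_\tau$ with $t-L<\tau\le t$. The robot entry of $\boldsymbol\kappa_t-V_t\mathbf 1$ is $\theta_tC_t$. Hence $\Gamma_t=O(1+\sum_{\tau=t-L}^t|C_\tau|)$, and (16) proves (17).

*Step 4: the reported variance.* Since $\mathbf X_t\boldsymbol\kappa_t=\mathbf e_{\ell_t}$, we have $\mathbf X_t(\boldsymbol\kappa_t-V_t\mathbf 1)=a_tV_t^2-V_t$. By (12), $\operatorname{tr}\mathbf X_t=O(\sqrt t)$. Therefore

$$0\le a_tV_t^2-V_t=O(\sqrt t\,\Gamma_t^2).$$

In particular, $a_t\ge1/V_t\ge1/(Kt)$.

Call $t$ *exceptional* if $a_tV_t>2$. At such a time $a_tV_t^2=O(\sqrt t\,\Gamma_t^2)$, so (9) gives

$$C_t^2\le Ka_tV_t^2\ln\frac{a_t}{a_{t+1}}=O(\sqrt t\,\Gamma_t^2)\ln\frac{a_t}{a_{t+1}} .$$

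These logarithms are non-negative and sum to $O(\ln T)$ up to time $T$. By Cauchy–Schwarz and (17), exceptional times contribute only $O(T^{3/4}\sqrt{\ln T})$ to $\sum_{t\le T}|C_t|$.

By (16), the other times contribute at least $cT$ to that sum. By Cauchy–Schwarz, they also contribute at least $cT$ to $\sum_{t\le T}C_t^2$. At each of them, (9) gives

$$\frac1{a_{t+1}}-\frac1{a_t}\ge\frac{cC_t^2}{a_t^2V_t^2}\ge cC_t^2 .$$

Summing, and using the Cauchy–Schwarz inequality $(\boldsymbol\Sigma_T)_{jj}\,\mathbf X_T(\mathbf 1)\ge1$, we obtain for large $T$

$$(\boldsymbol\Sigma_T)_{jj}\ge1/a_T\ge cT.\tag{18}$$

*Step 5: the divergence.* By (9) and (18), $\sum_{t\ge T}\gamma_t^2=O(1/T)$. Summing over dyadic blocks gives $\sum_{t\le T}|\gamma_t|=O(\ln T)$. Thus (12) improves to

$$\operatorname{tr}\mathbf M_T+\sum_{t\le T}(x_t-1)^2=O(\ln T).\tag{19}$$

Apply Hadamard's inequality to $\mathbf M_t$ in the basis $\mathbf 1,\mathbf e_2,\dots,\mathbf e_N$. Apply it also to the covariance of $\ell_t$ and the differences from $\ell_t$. This gives

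$$\frac1{V_tB^{N-1}}\le\det\mathbf M_t\le a_t(\operatorname{tr}\mathbf M_t)^{N-1}.$$

As $\det\mathbf X_t=\det\mathbf M_t/s_t$, it follows that $\ln\det\mathbf X_t=-\ln t+O(\ln\ln t)$.

By (6) and (7), $\ln\det\mathbf Y_t^{KF}=(N-1)\ln t+O(1)$. The trace term in (1) is bounded because $\mathbf X_t\preceq\mathbf Y_t^{KF}$. This proves the KLD formula.

*Step 6: products of the $\beta_t$.* Let $\theta_*=\omega/(q+2g)$. By (10), $|\theta_t-\theta_*|\le K|x_{t-1}-1|$. Put

$$u_t=\gamma_t^2+|\theta_t-\theta_*|\,|\gamma_t| .$$

By Step 5, the sum of $u_t$ over $[T,2T]$ is $O(\sqrt{\ln T/T})$. So we may fix a large $t_1$ with $\sum_{t\ge t_1}u_t\le1$.

By (15),

$$\tfrac12\ln\frac{W_{t-1}}{W_t}\ge\ln\frac{1+\gamma_t}{1+\theta_t\gamma_t}\ge(1-\theta_*)\gamma_t-u_t .$$

Therefore

$$\ln\beta_t\le\theta_*\gamma_t+u_t\le\frac{\theta_*}{2(1-\theta_*)}\ln\frac{W_{t-1}}{W_t}+\frac{u_t}{1-\theta_*}.$$

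For large $T$ and $t_1\le t\le T$, we have $W_{t-1}\le KT$ and $W_{T-1}\ge cT$. Telescoping gives

$$\Pi_t:=\prod_{\tau=t}^{T-1}\beta_\tau\le K.\tag{20}$$

*Step 7: the true error.* Sparsification does not change the estimation error $\boldsymbol\varepsilon_t$. Let $w_i$ and $w_i'$ be the motion and observation noises of visit $t$. Measure all variables from their true values. Then $\boldsymbol\varepsilon_t$ is the $(r_k,\lambda)$ part of the minimiser of

$$\mathbf X_{t-1}\big((r_0,\lambda)-\boldsymbol\varepsilon_{t-1}\big)+\sum_{i=1}^k\left[\frac{(r_i-r_{i-1}-w_i)^2}{q}+(\ell_t-r_i-w_i')^2\right].$$

Thus $\boldsymbol\varepsilon_t=\mathbf F_t\boldsymbol\varepsilon_{t-1}+\mathbf G_t\boldsymbol\nu_t$, where the matrices are deterministic and $\boldsymbol\nu_t=(w/\sqrt q,\,w')$ has identity covariance. The least squares covariance identity gives

$$\mathbf F_t\boldsymbol\Sigma_{t-1}\mathbf F_t^T+\mathbf G_t\mathbf G_t^T=\mathbf Y_t^{-1}\preceq\boldsymbol\Sigma_t .\tag{21}$$

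By induction, $\bar{\boldsymbol\Sigma}_t\preceq\boldsymbol\Sigma_t$.

Consider the particular input $\boldsymbol\varepsilon_{t-1}=\boldsymbol\Sigma_{t-1}\mathbf e_r$, $w_1=q$, $w_1'=1$, with all other noises zero. The right side of the normal equations is

$$\mathbf e_{r_0}+(\mathbf e_{r_1}-\mathbf e_{r_0})+(\mathbf e_{\ell_t}-\mathbf e_{r_1})=\mathbf e_{\ell_t}.$$

By (5), the output is $\boldsymbol\kappa_t$.

By (2), $\boldsymbol\Sigma_{t-1}\mathbf e_r=\beta_{t-1}\boldsymbol\kappa_{t-1}+s_{t-1}\mathbf e_r$. Shifting the variable $r_0$ shows that an error in the old pose has the same effect as an equal increase in $w_1$. Hence

$$\boldsymbol\kappa_t=\beta_{t-1}\mathbf F_t\boldsymbol\kappa_{t-1}+\mathbf G_t\boldsymbol\nu_t^*,\qquad\|\boldsymbol\nu_t^*\|^2=\frac{(q+s_{t-1})^2}{q}+1\le K .$$

Fix a state $j$ and define the row vectors $\boldsymbol\psi_t=\mathbf e_j^T\mathbf F_T\cdots\mathbf F_{t+1}$. Unrolling the recursion gives

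$$(\boldsymbol\kappa_T)_j=\Pi_{t_1}\boldsymbol\psi_{t_1}\boldsymbol\kappa_{t_1}+\sum_{t=t_1+1}^T\Pi_t\,\boldsymbol\psi_t\mathbf G_t\boldsymbol\nu_t^* .$$

By (13) and (18), the left side is at least $V_T-\sqrt{BV_T}\ge cT$. By Cauchy–Schwarz and (21),

$$|\boldsymbol\psi_{t_1}\boldsymbol\kappa_{t_1}|\le\sqrt{(\boldsymbol\Sigma_T)_{jj}V_{t_1}}=O(\sqrt T).$$

Independence of the noises gives $(\bar{\boldsymbol\Sigma}_T)_{jj}\ge\sum_{t=t_1+1}^T\|\boldsymbol\psi_t\mathbf G_t\|^2$. Using (20) and Cauchy–Schwarz once more,

$$cT\le O(\sqrt T)+K\sqrt{T\,(\bar{\boldsymbol\Sigma}_T)_{jj}} .$$

Hence $(\bar{\boldsymbol\Sigma}_T)_{jj}\ge cT$ for large $T$. ■
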